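\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{Effective sample size and critical moment, \\ for log-exponential-power law series with arbitrary Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent positive variables, the sample moment $S(n,q)=\sum_{k=1}^n X_k^q/n$ estimates $\E X^q$ only up to a critical order $q_c(n)$.
For correlated data, Angeletti, Bertin and Abry postulated that this order becomes $q_c(n^*)$, with an effective sample size $n^*$ read off the sample maximum.
It is asked here whether an effective sample size exists at all, as a quantity that is fixed by the dependence structure and serves every marginal law.
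It is proved that it does for every Gaussian copula, with no mixing, decay or stationarity assumption, provided that it is read off the exceedance counts.
This yields a necessary and sufficient condition for the consistency of sample moments of growing order.
Beyond the critical order, the error may remain random.
For stationary series with log-exponential-power law marginals, it is shown that, below the order at which $S(n,q)/\E X^q$ collapses to zero, this ratio coincides asymptotically with the normalized number of observations above the saddle point.
The error is hence the same random variable for all these marginals.
Examples show that the maximum can predict the wrong order of magnitude, and that the Gaussian assumption cannot be dropped.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

\noindent{\bf Motivation.}\quad
Let $X_k=e^{Y_k}$, $k=1,\dots,n$, have a common law with finite moments of all positive orders, and let
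\[
S(n,q)=\frac1n\sum_{k=1}^nX_k^q,\qquad R(n,q)=\frac{S(n,q)}{\E X^q}.
\]
The sample moment is called \emph{consistent} along $q_n\to\infty$ if $R(n,q_n)\to1$ in probability.
For independent data, the mechanism that limits consistency is well understood.
The moment is carried by values of $Y$ close to a saddle point $y^*(q)$, whereas the sample reaches only the $(1-1/n)$-quantile $y^\dagger(n)$.
The estimator breaks down at the order $q_c(n)$ where the two meet.
This is the glass transition of the Random Energy Model \cite{Derrida}.
Limit theorems are given in \cite{BKL,BBM}, the statistical consequences are drawn in \cite{ABA,RAT}, and distribution-free bounds are given in \cite{CD}.

For correlated data, Section 5 of \cite{ABA} assumes that dependence merely replaces $n$ by an effective size $n^*$.
This size is defined from the typical maximum, and the form $n/(1+\kappa\tau)$, with $\tau$ a correlation length, is fitted to simulations.
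Behind this lies a structural hypothesis that does not seem to have been examined: \emph{does dependence act through a single frontier, the same for all marginal laws?}

The answer is not evident.
A sample moment averages the data over many levels, and its accuracy need not imply anything about one given level.
For general stationary series the hypothesis is in fact false, and a moment may be well estimated while a lower one is not (cf. Section~\ref{sec:nongauss}).
For Gaussian dependence, a proof can hardly proceed by computing both sides, since an arbitrary correlation matrix includes all mean-field spin glasses.

Exponential sums have been related to level counts for particular structures: branching random walks \cite{Biggins}, the planar free field \cite{BL}, and classes of log-correlated fields \cite{JLW}.
These results allow features not treated here, such as unequal variances or non-Gaussian fields, but they rest on the multiscale structure of the model.
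For arbitrary Gaussian covariances, level sets have been studied on a logarithmic scale \cite{CDD}, and chaos theory is available for exponential weights \cite{Kahane,Shamov}.
Effective sample sizes defined by a variance (cf. e.g. \cite{Noonan} for thresholds) do not locate $q_c$: even for independent data, the variance of $R(n,q)$ diverges well before consistency is lost \cite{BBM}.
\medskip

\noindent{\bf Goals, Contributions and Outline.}\quad
This contribution answers the question for every Gaussian copula, a class defined in Section~\ref{sec:class}.

First, an effective sample size is defined from exceedance counts.
A correlated sample is then shown to be consistent exactly when independent samples of that size are, whatever the marginal (Theorem~\ref{th:main}, Section~\ref{sec:crit}).
The key fact is that the consistency of \emph{one} increasing statistic forces that of \emph{all} exceedance counts up to the level that it probes.

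Second, for stationary series, the saddle-point principle is shown to hold path by path below the order where the sample moment collapses (Theorem~\ref{th:path}, Section~\ref{sec:beyond}):
\[
\frac{S(n,q)}{\E X^q}-\frac{\#\{k:\ Y_k>y^*(q)\}}{n\,\Pb(Y>y^*(q))}\longrightarrow0\quad\text{in }L^1 .
\]

Third, the definition of \cite{ABA} is tested on examples (Section~\ref{sec:examples}).
It is confirmed to first order for exponential correlations, and refuted for slowly decaying ones.
Technical proofs are gathered in the appendices.

\section{Class of time series}
\label{sec:class}

\noindent{\bf Gaussian copula.}\quad
For each $n$, let $G=(G_1,\dots,G_n)$ be a centred Gaussian vector with unit variances.
Its correlation matrix $C$ is arbitrary: it may be singular and may change with $n$.
The series is called \emph{stationary} when $C_{jk}$ depends only on $n$ and $|j-k|$.
Let $\gamma$ be the standard normal law, $\Phi$ its distribution function and $\bP=1-\Phi$.
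The observations are
\[
Y_k=F^{-1}(\Phi(G_k)),\qquad X_k=e^{Y_k}.
\]
Here $F$ is any continuous distribution function with $F<1$ everywhere and $\E X^q<\infty$ for all $q>0$, and $F^{-1}$ is its left-continuous inverse.
\medskip

\noindent{\bf Log-exponential-power laws.}\quad
Let $h=-\ln(1-F)$, and let $y^\dagger(m)$ solve $h(y^\dagger)=\ln m$.
The marginal is a \emph{log-exponential-power law} if $h$ is regularly varying with index $\rho>1$.
This contains the class of \cite{ABA}, whose differentiability conditions are not needed here.
For such a law, let $y^*(q)\to\infty$ be any function with $q\,y^*\sim\rho\,h(y^*)$ as $q\to\infty$, and put
\[
\ell(q)=h(y^*(q)),\qquad q_c(m)=\frac{\rho\ln m}{y^\dagger(m)}.
\]
To first order, $y^*$ and $q_c$ are the saddle point and the critical order of \cite{ABA}.
\medskip

\noindent{\bf Consequences.}\quad
The function $h(y)/y$ is regularly varying with index $\rho-1$.
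By asymptotic inversion \cite[Theorem 1.5.12]{BGT}, $y^*$ exists, is unique up to asymptotic equivalence, and
\begin{equation}
\label{eq:ell}
\ell(\lambda q)\sim\lambda^{\rho/(\rho-1)}\ell(q)\quad(\lambda>0),\qquad \ell(q_c(m))\sim\ln m .
\end{equation}
Thus $\ell(q)$ is the logarithm of the number of independent observations needed at order $q$.
\medskip

\noindent{\bf Examples.}\quad
For the log-Weibull law $h(y)=y^\rho$, one may take $\ell(q)=(q/\rho)^{\rho/(\rho-1)}$.
For the log-normal law, $Y_k=G_k$ and $\ell(q)\sim q^2/2$.
In that case $R(n,u)$ is the normalized partition function
\[
Z(u)=\frac1n\sum_{k=1}^ne^{uG_k-u^2/2}.
\]

\section{Critical order: combining dominant contribution and exceedance counts}
\label{sec:crit}

\subsection{Moment dominant contribution}

A \emph{weight} is a function $b\ge0$ with $\int b\,d\gamma=1$.
Its sample mean is $W[b]=\frac1n\sum_kb(G_k)$, and its \emph{level} is a random variable $\xi$ with law $b\,d\gamma$.
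Since $W[b]\ge0$ has mean one, convergence of $W[b]$ to $1$ in probability and in $L^1$ are equivalent.

One has $R(n,q)=W[b]$ for the nondecreasing weight
\begin{equation}
\label{eq:b}
b(x)=\exp\bigl(qF^{-1}(\Phi(x))\bigr)/\E X^q .
\end{equation}
Because $Y$ is unbounded above, $b$ tends to zero uniformly on every half-line $(-\infty,K]$ as $q\to\infty$.
Its level therefore tends to $+\infty$ in probability.
The truncated moment of \cite{ABA} is taken here in the form $M_T(m,q)=\E[X^q;\,Y\le y^\dagger(m)]$.
It satisfies
\begin{equation}
\label{eq:MT}
\frac{M_T(m,q)}{\E X^q}=1-\mathcal L(1/m),\qquad \mathcal L(t)=\Pb(\bP(\xi)\le t).
\end{equation}
For any nondecreasing weight, $\mathcal L$ is concave, since its derivative on $(0,1)$ is $b(\bP^{-1}(t))$.
Hence
\begin{equation}
\label{eq:concave}
\mathcal L(At)\le A\,\mathcal L(t)\qquad(A\ge1).
\end{equation}
The following standard Laplace estimate is proved in \ref{app:saddle}.

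\begin{lemma}
\label{lem:saddle}
For a log-exponential-power law, the level of the weight \eqref{eq:b} satisfies $-\ln\bP(\xi)/\ell(q)\to1$ in probability as $q\to\infty$.
Equivalently, $\xi/\sqrt{2\ell(q)}\to1$.
\end{lemma}

\subsection{Finite size effect: effective sample size}

The normalized exceedance count and its mean error are
\[
N(v)=\frac{\#\{k:\ G_k>v\}}{n\,\bP(v)},\qquad \Delta(v)=\E|N(v)-1|\le2 .
\]
The function $\Delta$ is continuous and tends to $2$ as $v\to\infty$.
For a tolerance $\eps\in(0,1)$, define
\begin{equation}
\label{eq:nstar}
u_\eps=\inf\{v\ge1:\ \Delta(v)>\eps\},\qquad n^*_\eps=1/\bP(u_\eps).
\end{equation}
Then $\Delta\le\eps$ on $[1,u_\eps)$ and $\Delta(u_\eps)\ge\eps$.
In words, $1/n_\eps^*$ is the tail probability down to which the empirical distribution function has relative error at most $\eps$.
This \emph{effective sample size} depends on $C$, but not on the marginal.

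A nondecreasing weight, taken left-continuous, is a mixture of the weights $\mathbf 1_{x>v}/\bP(v)$.
Indeed, let $\omega$ have law $b(-\infty)\delta_{-\infty}+\bP(v)\,db(v)$, and set $N(-\infty)=1$.
Then
\begin{equation}
\label{eq:mix}
W[b]=\int N(v)\,\Pb(\omega\in dv),\qquad\text{so}\qquad \E|W[b]-1|\le\E\,\Delta(\omega).
\end{equation}
The level $\xi$ can be drawn as a standard normal variable conditioned to exceed $\omega$.
Given $\omega\le K$, it is stochastically bounded by a normal variable conditioned to exceed $K$.
Given $\omega=v>0$, it exceeds $v+s$ with probability at most $e^{-vs}$.
Therefore $\omega\le\xi$ and, in probability,
\begin{equation}
\label{eq:omega}
\xi_n\to+\infty\quad\Longrightarrow\quad\omega_n\to+\infty\ \text{ and }\ \xi_n-\omega_n\to0 .
\end{equation}

\subsection{From one sample mean to all exceedance counts}

Eq.~\eqref{eq:mix} shows that accurate counts give accurate moments, for any dependence.
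The converse is specific to Gaussian vectors.
It holds for any sequence of such vectors with unit variances, whatever their lengths.

\begin{proposition}
\label{pr:tauber}
Let $b_n$ be nondecreasing weights such that $\xi_n\to+\infty$ and $W[b_n]\to1$ in probability.
If $u_n\ge1$ and $\liminf\Pb(\xi_n\ge u_n)>0$, then
\[
\sup_{1\le v\le u_n}\Delta(v)\longrightarrow0 .
\]
\end{proposition}

The proof, detailed in \ref{app:convex}, sets one randomly chosen coordinate of $G$ to a value $x$ and updates the others by linear regression.
This is the usual size-biasing construction of chaos theory \cite{Shamov}.
Consistency means that the choices $x=\xi_n$ and $x=-\xi_n$ both leave the law of $G$ almost unchanged.
A convex statistic of $G$ is a convex function of $x$, and it then has almost the same law at both ends of $[-\xi_n,\xi_n]$ as near the middle.
This forces it to be almost constant, so that it is almost unchanged by size-biasing at any lower level.
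Counts are finally recovered as differences of convex statistics.
Convexity in the Gaussian disorder has been used for other purposes in, e.g., \cite{Chen}.

\subsection{Phase transition and critical moment}

\begin{theorem}
\label{th:main}
For any correlation matrices, any marginal as in Section~\ref{sec:class} and any $q_n\to\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] $S(n,q_n)/\E X^{q_n}\to1$ in probability.
\item[(b)] For every $\eps\in(0,1)$, $M_T(n^*_\eps,q_n)/\E X^{q_n}\to1$.
\item[(c)] For every $\eps\in(0,1)$, the sample moment of order $q_n$ of $\lceil n^*_\eps\rceil$ independent copies of $X$ is consistent.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:MT}, (b) states that $\Pb(\xi_n\ge u_\eps)=\mathcal L(1/n_\eps^*)\to0$ for every $\eps$.

Assume (b).
By \eqref{eq:mix} and $\omega_n\le\xi_n$,
\[
\E|R(n,q_n)-1|\le2\,\Pb(\omega_n<1)+\eps+2\,\Pb(\xi_n\ge u_\eps).
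\]
Together with \eqref{eq:omega}, this gives (a).
For $m=\lceil n_\eps^*\rceil$ independent copies, the mean error of the count at level $v$ is at most $(m\bP(v))^{-1/2}$.
By \eqref{eq:mix} and \eqref{eq:concave}, the mean error of their normalized sample moment is at most
\[
A^{-1/2}+2\mathcal L(A/m)\le A^{-1/2}+2A\,\mathcal L(1/n^*_\eps)
\]
for every $A\ge1$.
This gives (c).

Now let (b) fail, so that $\Pb(\xi_n\ge u_\eps)$ is bounded below along a subsequence for some $\eps$.
If (a) held, Proposition~\ref{pr:tauber} would give $\Delta(u_\eps)\to0$ along it, whereas $\Delta(u_\eps)\ge\eps$.
If (c) held, the same proposition would make the count at level $u_\eps$ consistent in the independent sample.
But $p=\bP(u_\eps)<1/2$ and $m\le2/p$, so this count is zero with probability $(1-p)^m\ge1/16$.
\end{proof}

Lemma~\ref{lem:saddle} turns condition (b) into a critical order.

\begin{corollary}
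\label{cor:qc}
Consider a log-exponential-power law and $q_n\to\infty$.
The sample moment is consistent if $\limsup\ell(q_n)/\ln n^*_\eps<1$ for every $\eps$, and only if $\limsup\ell(q_n)/\ln n^*_\eps\le1$ for every $\eps$.

In particular, let $X$ and $X'$ be two such laws on the same copula.
Consistency for $X$ along $q_n$ implies consistency for $X'$ along any $q_n'\to\infty$ with $\limsup\ell'(q_n')/\ell(q_n)<1$, where $\ell'$ denotes the function $\ell$ of $X'$.
\end{corollary}

In view of \eqref{eq:ell}, this is the precise form of the rule $q_c^T(n)=q_c(n^*)$ of \cite{ABA}.
The second part allows the critical order of any marginal in the class to be computed on the log-normal one.
The log-normal case has its own interest for disordered systems.

\begin{corollary}
\label{cor:micro}
For any correlation matrices and any $u_n\to\infty$, one has $Z(u_n)\to1$ in probability if and only if $N(u_n+K)\to1$ in probability for every $K\in\R$.
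In that case $\Delta\to0$ uniformly on $[1,u_n+K]$.
\end{corollary}

\begin{proof}
The level of $Z(u_n)$ is normal with mean $u_n$ and variance one.
Proposition~\ref{pr:tauber} thus gives the direct implication and the uniformity.
Conversely, apply it to the weight $\mathbf 1_{x>u_n+K}/\bP(u_n+K)$.
Then \eqref{eq:mix} and \eqref{eq:omega} give $\limsup\E|Z(u_n)-1|\le2\bP(K)$ for every $K$.
\end{proof}

Hence, in any Gaussian model with constant variance, a partition function that is asymptotic to its mean implies the same for the number of states beyond every energy level up to the equilibrium one.
No model-specific estimate is required.

\section{Beyond the critical moment}
\label{sec:beyond}

\subsection{Sample moment and exceedance count}

For independent data, $R(n,q)$ passes directly from $1$ to $0$ at the critical order.
Strong correlations can create an intermediate phase, in which the ratio is random and of order one.
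This is the situation of multifractal analysis: for log-correlated $G$, the ratio $Z(u)$ is close to the total mass of a multiplicative chaos \cite{Kahane}.
The next result describes this phase for every stationary covariance.
A sequence $W_n\ge0$ is said to \emph{survive} if $\liminf\Pb(W_n>\eta)>0$ for some $\eta>0$.

\begin{theorem}
\label{th:path}
Let $X$ and $X'$ be log-exponential-power laws, possibly equal, built on the same stationary $G$.
Primes denote the quantities attached to $X'$.
Assume that $q_n\to\infty$ and that $R(n,q_n)$ survives.
If $q_n'\to\infty$ and $\limsup\ell'(q_n')/\ell(q_n)<1$, then $R'(n,q_n')$ is uniformly integrable and, with $y_n=y'^*(q_n')$,
\[
\E\left|R'(n,q_n')-\frac{\#\{k:\ Y_k'>y_n\}}{n\,\Pb(Y'>y_n)}\right|\longrightarrow0 .
\]
\end{theorem}

The count in this formula is $N(v_n)$, where $\bP(v_n)=e^{-\ell'(q_n')}$.
It involves the marginal only through $\ell'(q_n')$.
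At matched values of $\ell$, all marginals therefore have asymptotically the same relative error, realization by realization.

With $X'=X$ and $q_n'=\lambda q_n$, $\lambda<1$, the theorem also shows that the glass transition is sharp.
On the scale of $q_n$, there is no interval of orders over which the ratio loses a part of its expectation but not all of it.
Stationarity matters for this point: if half of the sample repeats a single value and the rest is independent, the ratio tends to $1/2$ over a whole range of orders.

\subsection{Theoretical analysis}

Theorem~\ref{th:path} splits into two statements.
The first needs no stationarity.
It extends the correspondence between exponential sums and level counts recalled in Section~\ref{sec:intro} to all Gaussian vectors with constant variance.

\begin{proposition}
\label{pr:local}
Let $b_n$ be weights such that $W[b_n]$ is uniformly integrable and $\liminf\Pb(\xi_n\ge U_n)>0$.
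Let $v_n\to\infty$, with $U_n>0$ and $\limsup v_n/U_n<1$.
Let $b_n'$ be nondecreasing weights whose levels satisfy $\xi_n'/v_n\to1$ in probability.
Then $W[b_n']$ is uniformly integrable and $\E|W[b_n']-N(v_n)|\to0$.
\end{proposition}

\begin{proposition}
\label{pr:zeroone}
Let $G$ be stationary, let $U_n\to\infty$, and let $b_n$ be weights with $\xi_n/U_n\to1$ in probability.
If $W[b_n]$ survives, then $Z(\beta U_n)$ is uniformly integrable for every $\beta\in(0,1)$.
\end{proposition}

They are proved in \ref{app:convex} and \ref{app:zeroone}, respectively.

\begin{proof}[Proof of Theorem~\ref{th:path}]
Let $U_n=\sqrt{2\ell(q_n)}$ and $\bP(v_n)=e^{-\ell'(q_n')}$.
Since $v_n\sim\sqrt{2\ell'(q'_n)}$, there is a $\beta$ with $\limsup v_n/U_n<\beta<1$.
By Lemma~\ref{lem:saddle} and Proposition~\ref{pr:zeroone}, $Z(\beta U_n)$ is uniformly integrable.
Its level exceeds $\beta U_n$ with probability $1/2$.
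Apply Proposition~\ref{pr:local} to it, with $b_n'$ the weight of $R'(n,q_n')$, using Lemma~\ref{lem:saddle} once more.
\end{proof}

\section{Examples of correlated time series}
\label{sec:examples}

\subsection{Exponential correlations}

This is the case simulated in \cite{ABA}.

\begin{proposition}
\label{pr:ou}
Let $C_{jk}=e^{-|j-k|/\tau}$, where $\tau>0$ may depend on $n$, and assume that $\Lambda=\ln(n/(1+\tau))\to\infty$.
There is an absolute constant $K$ such that, for every $\eps\in(0,1)$ and all large $n$,
\[
\frac{\eps^2}{K}\,\frac{n}{1+\tau/\Lambda}\ \le\ n_\eps^*\ \le\ K\,\frac{n}{1+\tau/\Lambda}.
\]
\end{proposition}

The proof, in \ref{app:ou}, uses classical estimates on Gaussian exceedances (cf. \cite{Berman}).
In particular, $\ln n_\eps^*\sim\Lambda$.
By Corollary~\ref{cor:qc}, the critical order is asymptotic to $q_c(n/(1+\tau))$ for every log-exponential-power law, as predicted in \cite{ABA}.
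The form $n/(1+\kappa\tau)$ is right up to bounded factors, but with $\kappa=1/\Lambda$ rather than a constant.

\subsection{Slowly decaying correlations}

Let $C_{jk}=c(|j-k|)$, with $c(t)=(\ln(e+t))^{-1/2}$.
This function is convex and decreases to zero, so it is a covariance by P\'olya's criterion.
Since $c(t)\to0$, one has $\max_kG_k\sim\sqrt{2\ln n}$ \cite{Pickands}.
A frontier based on the maximum would therefore predict the critical order $q_c(n)$ of independent data.
The true order is much smaller.

\begin{proposition}
For this series, any log-exponential-power law and any $q_n\to\infty$, the sample moment is consistent if and only if $\ell(q_n)=o(\sqrt{\ln n})$.
\end{proposition}

\begin{proof}
By the second part of Corollary~\ref{cor:qc}, it suffices to treat $Z(u)$ with $u=u_n\to\infty$.
If $u^2=o(\sqrt{\ln n})$, then
\[
\E Z(u)^2=\frac1{n^2}\sum_{j,k}e^{u^2C_{jk}}\le\frac{3e^{u^2}}{\sqrt n}+e^{u^2c(\sqrt n)}\longrightarrow1 .
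\]
Conversely, for large $n$ the sample mean $\bar G$ has variance at most $3/\sqrt n+c(\sqrt n)\le2c(n)$.
Reweighting by $e^{uG_k-u^2/2}$ shifts it by at least $u\,c(n)$.
Hence
\[
\E[Z(u);\bar G>0]\ge\Phi\bigl(u\sqrt{c(n)/2}\bigr).
\]
Consistency makes the left side tend to $1/2$, so that $u^2c(n)\to0$.
\end{proof}

For log-normal data, consistency thus requires $q=o((\ln n)^{1/4})$, instead of holding up to $\sqrt{2\ln n}$.
The criterion has no sharp constant.
This shows that Theorem~\ref{th:main} cannot be stated with one fixed tolerance $\eps$.

\subsection{Non-Gaussian dependence}
\label{sec:nongauss}

Let $v=\sqrt{\ln n}/10$ and $J=(v,2v]$.
With probability $\gamma(J)$, draw all the $Y_k$ independently from $\gamma$ conditioned on $J$.
Otherwise, draw them independently from $\gamma$ conditioned on the complement of $J$.
The series is stationary and $X_k$ is log-normal.

The second case has probability tending to one.
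In that case, $R(n,q)$ has conditional mean $(1-\gamma(J-q))/(1-\gamma(J))$.
Its conditional variance is at most $2e^{q^2}/n$, which tends to zero for $q\le3v$.
Therefore $R(n,3v/2)\to0$, while $R(n,3v)\to1$.
This series has no critical order, and hence no effective sample size.

\section{Conclusions}

For every Gaussian copula, the consistency of sample moments of growing order is governed by an effective sample size that does not depend on the marginal.
It is determined by the range over which exceedance counts are accurate, which may be far shorter than the range reached by the maximum.
For stationary series with log-exponential-power law marginals, the same counts give the error itself until the sample moment collapses.

The results are asymptotic, and the proofs give no rate of convergence.
They also leave open how $n^*_\eps$ can be estimated from a single observed series.
Theorem~\ref{th:main} shows that such an estimate, should one be available, would serve all marginals at once.

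\appendix

\section{Saddle-point evaluation of the level}
\label{app:saddle}

This appendix proves Lemma~\ref{lem:saddle}.
Write $y^*=y^*(q)$ and $\ell=\ell(q)$.
Then $qy^*\sim\rho\ell$, and $h(sy^*)\sim s^\rho\ell$ for each $s>0$.
Hence
\[
\E X^q\ge e^{qy^*}\Pb(Y>y^*)=e^{(\rho-1+o(1))\ell}.
\]
For $0<s_1<s_2$,
\[
\E[X^q;\ s_1y^*<Y\le s_2y^*]\le e^{(\rho s_2-s_1^\rho+o(1))\ell}.
\]
Since $\rho s-s^\rho<\rho-1$ for $s\ne1$, a finite partition shows that any compact subset of $(0,\infty)\setminus\{1\}$, as a range for $Y/y^*$, contributes $o(\E X^q)$.
The same holds for the range $Y\le s_0y^*$ when $\rho s_0<\rho-1$.

Finally, Potter's bounds \cite[Theorem 1.5.6]{BGT} provide a constant $A$ such that $h(y)\ge3qy$ for $y\ge Ay^*$ and $q$ large.
Summing over unit intervals gives $\E[X^q;\,Y>Ay^*]\le1$ for large $q$.

Thus $Y/y^*\to1$ in probability under the law reweighted by $X^q$, and so $h(Y)/\ell\to1$.
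Under that law, $h(Y)$ is distributed as $-\ln\bP(\xi)$.
\qed

\section{Sample means and exceedance counts}
\label{app:convex}

\subsection{Size-biasing}

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $G$, and let $C_{\cdot t}$ be the $t$-th column of $C$.
Define
\[
G(x)=G+(x-G_T)\,C_{\cdot T},\qquad x\in\R .
\]
Then $G(G_T)=G$, and $G_T$ is standard normal.
All levels below are drawn independently of $(G,T)$.

Given $T=t$, the vector $G-G_tC_{\cdot t}$ is independent of $G_t$.
So, if $\xi$ is the level of $b$, the vector $G(\xi)$ has the law of $G$ reweighted by $b(G_t)$.
Averaging over $t$ gives, for every bounded Borel function $\Psi$,
\begin{equation}
\label{eq:bias}
\E\,\Psi(G(\xi))=\E\bigl[W[b]\,\Psi(G)\bigr].
\end{equation}
Likewise, $G(-\xi)$ has density $\frac1n\sum_kb(-G_k)$ with respect to the law of $G$.
Since $-G$ and $G$ have the same law, this density is distributed as $W[b]$.

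\subsection{Convex statistics}

For $v\ge0$, let $\pi(v)=\int_v^\infty\bP$ and $a_v(x)=(x-v)_+/\pi(v)$.
This is a convex weight, so $V(v)=W[a_v]$ is a nonnegative convex function of $G$ with mean one.

Let $\zeta_v\ge v$ be the level of $a_v$.
For $v<v'$, the ratio $a_{v'}/a_v$ is nondecreasing on $(v,\infty)$, so $\zeta_v$ is stochastically increasing in $v$.
The variable $v(\zeta_v-v)$ has density proportional to $ye^{-y-y^2/(2v^2)}$ on $y>0$.
Hence, for $K>0$,
\begin{equation}
\label{eq:zeta}
\Pb(\zeta_v>v+K/v)\longrightarrow(1+K)e^{-K}\qquad(v\to\infty).
\end{equation}

\begin{lemma}
\label{lem:hinge}
For $v\ge1$ and $0<\eta\le1$,
\[
\E|N(v)-V(v)|\le14\eta+\frac{18}{\eta}\,\E|V(v-\eta/v)-V(v)| .
\]
\end{lemma}

\begin{proof}
Put $\theta=\eta/v$.
The Gaussian hazard rate at $x\ge0$ lies between $x$ and $x+1$.
Therefore $\bP(v-\theta)\le e^{2\eta}\bP(v)$ and $\pi(v)\le\bP(v)/v$.
It follows that
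\[
\pi(v-\theta)\le\pi(v)+\theta\bP(v-\theta)\le9\bP(v)/v .
\]
Averaging the inequality $\theta\mathbf 1_{x>v}\le(x-v+\theta)_+-(x-v)_+$ over the sample gives
\[
\bP(v)N(v)\le\frac{\pi(v-\theta)-\pi(v)}{\theta}\,V(v)+\frac{\pi(v-\theta)}{\theta}\,|V(v-\theta)-V(v)| .
\]
Hence
\[
N(v)-V(v)\le(e^{2\eta}-1)V(v)+\frac9\eta\,|V(v-\theta)-V(v)| .
\]
Since $N(v)-V(v)$ has mean zero, its $L^1$ norm is twice the mean of its positive part.
The bound $e^{2\eta}-1\le7\eta$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:tauber}}

Replacing $u_n$ by the larger of $u_n$ and the median of $\xi_n$, one may assume that $u_n\to\infty$.
Let $\Pb(\xi_n\ge u_n)\ge\delta>0$ for large $n$.
Fix any sequence $v_n\in[0,u_n]$.
Let $\phi(x)$ be the statistic $V(v_n)$ evaluated at $G(x)$.
It is a random nonnegative convex function of $x$.
Put
\[
A=\phi(G_T)=V(v_n),\qquad B_\pm=\phi(\pm\xi_n).
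\]

\noindent{\bf Step 1: $B_\pm-A\to0$ in probability.}\quad
By \eqref{eq:bias} and the remark following it, the laws of $B_\pm$ are within $\E|W[b_n]-1|\to0$ of the law of $A$ in total variation.
As $\E A=1$, the triple $(A,B_+,B_-)$ is tight.
Let $(\tilde A,\tilde B_+,\tilde B_-)$ be a subsequential limit in law.
Its three components have the same law, and their mean is finite by Fatou's lemma.

On the event $|G_T|<\xi_n$, whose probability tends to one, convexity gives
\[
A\le\frac{B_++B_-}2+\frac{G_T}{2\xi_n}\,(B_+-B_-).
\]
The last term tends to zero in probability, so $\tilde A\le(\tilde B_++\tilde B_-)/2$.
Both sides have the same finite mean, so they are equal almost surely.
It follows that
\[
\E\,e^{-(\tilde B_++\tilde B_-)/2}=\E\,e^{-\tilde A}=\tfrac12\,\E\bigl[e^{-\tilde B_+}+e^{-\tilde B_-}\bigr].
\]
Strict convexity of the exponential forces $\tilde B_+=\tilde B_-=\tilde A$.
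This holds for every subsequential limit, which proves the claim.
\medskip

\noindent{\bf Step 2: a uniform bound.}\quad
Fix $K>0$ and $\eta>0$.
Let $w_n=u_n+K/u_n$ and $\phi^*=\max_{|x|\le w_n}\phi(x)$.
By \eqref{eq:concave},
\[
\Pb(\xi_n\ge w_n)\ge\delta\,\bP(w_n)/\bP(u_n)\longrightarrow\delta e^{-K}>0 .
\]
On the event $\xi_n\ge w_n$, convexity gives $\phi^*\le\max(B_+,B_-)$.
That event is independent of $(\phi^*,A)$, so
\[
\Pb(\phi^*>A+\eta)\;\Pb(\xi_n\ge w_n)\le\Pb\bigl(\max(B_+,B_-)>A+\eta\bigr).
\]
By Step 1, $\Pb(\phi^*>A+\eta)\to0$.
\medskip

\noindent{\bf Step 3: $A\to1$ in $L^1$.}\quad
Let $g(x)=\min(x,2)$.
For $x\ge0$,
\[
(x-1)(g(x)-1)=\min(|x-1|^2,|x-1|).
\]
Using $\E A=1$ and \eqref{eq:bias} for the weight $a_{v_n}$,
\begin{align*}
\E\min(|A-1|^2,|A-1|)&=\E[A\,g(A)]-\E\,g(A)\\
&=\E\,g(\phi(\zeta_{v_n}))-\E\,g(A)\\
&\le\eta+2\,\Pb(\phi^*>A+\eta)+2\,\Pb(\zeta_{v_n}>w_n).
\end{align*}
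By Step 2, stochastic monotonicity and \eqref{eq:zeta}, the upper limit is at most $\eta+2(1+K)e^{-K}$.
Letting $\eta\to0$ and $K\to\infty$ gives $\E|A-1|\to0$.
\medskip

\noindent{\bf Step 4: counts.}\quad
The sequence $v_n$ was arbitrary, so $e_n=\sup_{0\le v\le u_n}\E|V(v)-1|\to0$.
By Lemma~\ref{lem:hinge},
\[
\sup_{1\le v\le u_n}\Delta(v)\le e_n+14\eta+36e_n/\eta
\]
for every $\eta\in(0,1]$.
The proposition follows.
\qed

\subsection{Proof of Proposition~\ref{pr:local}}

Fix any sequence $v_n'\sim v_n$.
Let $\phi(x)$ and $\psi(x)$ be the statistics $V(v_n)$ and $V(v_n')$ evaluated at $G(x)$.
By \eqref{eq:bias},
\[
\Pb(\phi(\xi_n)>M)=\E\bigl[W[b_n];\,V(v_n)>M\bigr],\qquad \Pb(V(v_n)>M)\le1/M .
\]
Uniform integrability thus makes $\phi(\xi_n)$ tight.
The same argument applies to $\phi(-\xi_n)$.
As in Step 2 above,
\[
\Pb\Bigl(\max_{|x|\le U_n}\phi(x)>M\Bigr)\,\Pb(\xi_n\ge U_n)\le\Pb\bigl(\max(\phi(\xi_n),\phi(-\xi_n))>M\bigr).
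\]
So $\max_{|x|\le U_n}\phi$ is tight, and likewise $\max_{|x|\le U_n}\psi$.

Choose $\beta$ with $\limsup v_n/U_n<\beta<1$, and write $\zeta=\zeta_{v_n}$, $\zeta'=\zeta_{v_n'}$.
By \eqref{eq:zeta}, both lie in $[0,\beta U_n]$ with probability tending to one, and $(\zeta-\zeta')/U_n\to0$ in probability.
In particular $\phi(\zeta)$ is tight.
Since $\E[V(v_n);\,V(v_n)>M]=\Pb(\phi(\zeta)>M)$, the sequence $V(v_n)$ is uniformly integrable.

A convex function with values in $[0,M]$ on $[-U_n,U_n]$ has Lipschitz constant at most $M/((1-\beta)U_n)$ on $[-\beta U_n,\beta U_n]$.
Therefore $\phi(\zeta)-\phi(\zeta')$ and $\psi(\zeta)-\psi(\zeta')$ tend to zero in probability.
Let $D=V(v_n)-V(v_n')$ and $g(x)=\max(-1,\min(x,1))$.
Applying \eqref{eq:bias} to both weights gives
\begin{align*}
\E\min(D^2,|D|)&=\E[V(v_n)g(D)]-\E[V(v_n')g(D)]\\
&=\E\,g\bigl(\phi(\zeta)-\psi(\zeta)\bigr)-\E\,g\bigl(\phi(\zeta')-\psi(\zeta')\bigr)\longrightarrow0 .
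\end{align*}
Hence $\E|V(v_n')-V(v_n)|\to0$ for every sequence $v_n'\sim v_n$.

This applies to both $v_n'$ and $v_n'-\eta/v_n'$.
Lemma~\ref{lem:hinge} then gives $\E|N(v_n')-V(v_n)|\to0$ for every $v_n'\sim v_n$.
Consequently, for any $\eta_n\to0$,
\[
\sup_{|v/v_n-1|\le\eta_n}\E|N(v)-V(v_n)|\longrightarrow0 .
\]
By \eqref{eq:omega}, the mixing variable $\omega_n'$ of $b_n'$ satisfies $\omega_n'/v_n\to1$ in probability.
Choose $\eta_n\to0$ such that $\Pb(|\omega_n'/v_n-1|>\eta_n)\to0$.
Then \eqref{eq:mix} gives $\E|W[b_n']-V(v_n)|\to0$.
Both assertions follow.
\qed

\section{Survival and uniform integrability}
\label{app:zeroone}

This appendix proves Proposition~\ref{pr:zeroone}.
It uses Borell's reverse hypercontractivity \cite{Borell} (cf. also \cite{MOS}) in the following form.
Let $\tilde G$ be an independent copy of $G$, let $0<r<1$, and let $G'=rG+\sqrt{1-r^2}\,\tilde G$.
Then, for all Borel sets $E$ and $H$,
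\begin{equation}
\label{eq:borell}
\Pb(G\in E,\ G'\in H)\ge\bigl[\Pb(G\in E)\,\Pb(G\in H)\bigr]^{1/(1-r)} .
\end{equation}
The use of this inequality to exploit an event of merely positive probability follows an idea of \cite{LHV}.

Put $r=\sqrt\beta$ and $u=rU_n$.
Throughout, $n$ is large, and $Z(u;g)$ denotes the statistic $Z(u)$ evaluated at the vector $g$.
\medskip

\noindent{\bf Step 1: passing to the log-normal weight.}\quad
Let $\Pb(W[b_n]>\eta)\ge\delta_0$, with $\eta\le1$.
Put $\delta=\eta\delta_0/4$ and $M=2/\delta$, and let $\phi(x)=Z(u;G(x))$, which is convex.
By \eqref{eq:bias} and Markov's inequality,
\[
\Pb(\phi(\xi_n)\le M)\ge\eta(\delta_0-1/M)\ge3\delta,\qquad \Pb(\phi(G_T)>M)\le\delta/2 .
\]
Let $\zeta$ be normal with mean $u$ and variance one.
With probability tending to one, $G_T\le\zeta\le\xi_n$.
By convexity, $\Pb(\phi(\zeta)\le M)\ge2\delta$.
Since $G(\zeta)$ has the law of $G+uC_{\cdot T}$, this reads
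\begin{equation}
\label{eq:avg}
\frac1n\sum_{t=1}^n\Pb\bigl(Z(u;G+uC_{\cdot t})\le M\bigr)\ge2\delta .
\end{equation}

\noindent{\bf Step 2: stationarity.}\quad
Let $L=\lceil\delta n/4\rceil$, so that $2L\le\delta n$.
By \eqref{eq:avg}, the term of some index $t_0\in[L+1,n-L]$ is at least $\delta$.

Let $I\subset\{1,\dots,n\}$ be any block of $L$ consecutive indices, and let
\[
Z_I(u;g)=\frac1L\sum_{k\in I}e^{ug_k-u^2/2}.
\]
For $t\in I$, the translated block $I-t+t_0$ lies in $\{1,\dots,n\}$.
Stationarity and $n/L\le4/\delta$ then show that, for \emph{every} $t\in I$, the set
\[
E_t=\{g:\ Z_I(u;g+uC_{\cdot t})\le M'\},\qquad M'=4M/\delta,
\]
satisfies $\Pb(G\in E_t)\ge\delta$.
\medskip

\noindent{\bf Step 3: smoothing.}\quad
Reweighting by $e^{uG_t-u^2/2}$ shifts $G$ by $uC_{\cdot t}$ and $G'$ by $ruC_{\cdot t}$.
Since $G'$ has the law of $G$, for any Borel set $H$,
\begin{align*}
\Pb(G\in H)&=\E\left[Z_I(u;G)\,\frac{\mathbf 1_H(G')}{Z_I(u;G)}\right]
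=\frac1L\sum_{t\in I}\E\left[\frac{\mathbf 1_H(G'+ruC_{\cdot t})}{Z_I(u;G+uC_{\cdot t})}\right]\\
&\ge\frac1{M'L}\sum_{t\in I}\Pb\bigl(G\in E_t,\ G'+ruC_{\cdot t}\in H\bigr)\\
&\ge\frac1{M'L}\sum_{t\in I}\bigl[\delta\,\Pb(G+ruC_{\cdot t}\in H)\bigr]^{1/(1-r)}\\
&\ge\frac1{M'}\bigl(\delta\,\E[Z_I(ru;G);\,G\in H]\bigr)^{1/(1-r)} .
\end{align*}
The last two lines use \eqref{eq:borell} and Jensen's inequality.

The indices $1,\dots,n$ are covered by $\lceil n/L\rceil\le2n/L$ such blocks.
Summing over them gives
\[
\E[Z(ru);\,G\in H]\le\frac2\delta\bigl(M'\,\Pb(G\in H)\bigr)^{1-r}.
\]
Take for $H$ the set where $Z(ru)>x$, whose probability is at most $1/x$.
As $ru=\beta U_n$, uniform integrability follows.
\qed

\section{Effective sample size for exponential correlations}
\label{app:ou}

This appendix proves Proposition~\ref{pr:ou}.
The constants $K_i$ are absolute.
Let $\tilde n=n/(1+\tau/\Lambda)$.
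For large $n$, one has $e^\Lambda\le\tilde n\le\Lambda e^\Lambda$.
For fixed $A>0$, the level $v_A$ defined by $\bP(v_A)=A/\tilde n$ therefore satisfies $v_A^2\sim2\Lambda$.
\medskip

\noindent{\bf Lower bound.}\quad
For two standard normal variables with correlation $c\in[0,1)$, the covariance of their exceedance indicators at level $v$ is
\[
\int_0^c\frac{e^{-v^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds .
\]
At most $\tau\ln(1/s)\le\tau(1-s)/\sqrt s$ lags $t\ge1$ have $e^{-t/\tau}>s$.
Moreover, $1/(1+s)\ge1/2+(1-s)/4$.
For $v\ge1$, the sum of the covariances over positive lags is thus at most
\[
\tau e^{-v^2/2}\int_0^1\sqrt{\frac{1-s}{s}}\;e^{-v^2(1-s)/4}\,ds\le K_1\,\frac{\tau\,\bP(v)}{v^2}.
\]
Hence
\[
\Delta(v)^2\le K_2\,\frac{1+\tau/v^2}{n\,\bP(v)} .
\]
The right side tends to zero uniformly on $[1,\sqrt2]$.
It increases on $[\sqrt2,\infty)$, where the Gaussian hazard rate exceeds $2/v$.
At $v_A$, it is at most $K_2/A$ for large $n$.
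Taking $A=K_2/\eps^2$ gives $u_\eps\ge v_A$, that is, $n_\eps^*\ge\eps^2\tilde n/K_2$.
\medskip

\noindent{\bf Upper bound.}\quad
Embed the series in the stationary process $e^{-t/\tau}B(e^{2t/\tau})$, with $B$ a Brownian motion.
Let $v\ge1$.
By the reflection principle, this process exceeds $v$ on a time interval of length $\tau/v^2$ with probability at most
\[
2\bP(ve^{-1/v^2})\le2\bP(v-1/v)\le2e^2\,\bP(v).
\]
Combining this with the union bound over the $n$ observations gives
\[
\Pb\Bigl(\max_kG_k>v\Bigr)\le\min\bigl(n,\ 2e^2(1+nv^2/\tau)\bigr)\,\bP(v).
\]
At $v=v_A$, this is at most $K_3A$ for large $n$.
For $A=1/(2K_3)$, the count $N(v_A)$ thus vanishes with probability at least $1/2$.
Then
\[
\Delta(v_A)=2\,\E(1-N(v_A))_+\ge1>\eps ,
\]
so that $n^*_\eps\le2K_3\tilde n$.
\qed

\end{document}
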